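# STATELESS MINI-BATCH MULTI-OBJECTIVE SOLVERS CONVERGE ONLY VIA SCALARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When meta-learning is treated as multi-objective optimization with one objective per task, a solver can afford only a mini-batch of objectives per iteration. We determine which stateless solvers still converge. Consider any rule that maps the losses and gradient inner products of $k$ sampled tasks to convex weights. Under mild regularity, it reaches Pareto stationarity on all smooth problems if and only if its weights ignore the gradients and its expected direction is a positive multiple of the gradient of a fixed function of the losses. Any dependence on the gradients causes failure even with strongly convex tasks, exact gradients and vanishing learning rates. The iterates then circle forever among points at which every task can be improved. Mini-batch PCGrad, CAGrad and UPGrad fail in the same way. For mini-batch MGDA we also find the size of the failure. With gradients bounded by $G$, its worst-case stationarity error is $\Theta(G/\sqrt k)$, and this is attained on strongly convex quadratics.

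## 1 INTRODUCTION

Meta-learning trains a shared parameter on many related tasks, usually by minimizing their average loss (Finn et al., 2017). The result can serve some tasks badly. Yu et al. (2023) call this the compromising phenomenon and propose to treat each task as a separate objective. This gives access to gradient-balancing solvers for multi-objective optimization (MOO), such as MGDA (Désidéri, 2012), PCGrad (Yu et al., 2020), CAGrad (Liu et al., 2021) and UPGrad (Quinton & Rey, 2024).

These solvers use the gradients of all objectives, and meta-learning has millions of them. The natural remedy is to apply the solver to a random mini-batch of tasks. Quinton & Rey (2024) advocate this under the name stochastic sub-Jacobian descent. Yu et al. (2023) find that it works poorly and replace it with a learned reweighting network. However, their evidence for non-convergence is an experiment with batch size one, where MGDA coincides with stochastic gradient descent (SGD). Does mini-batching really destroy Pareto convergence, and could a better weighting rule repair it?

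The usual argument from bias does not answer this. Each sampled gradient is exact, so the expected direction is always a nonnegative combination of true task gradients. With convex weights, it can vanish only at Pareto-stationary points. A counterexample therefore has to keep the iterates moving forever.

Our contributions are the following. (i) We characterize the stateless rules with convex weights that converge. They are exactly the scalarization rules. (ii) We show that every such rule whose weights depend on the gradients fails already on strongly convex tasks, however it uses the losses. The argument also covers PCGrad, CAGrad and UPGrad, whose weights do not sum to one. (iii) We prove that a batch of $\Theta(G^2/\epsilon^2)$ tasks is necessary and sufficient for MGDA to guarantee $\epsilon$-Pareto stationarity uniformly in the number of tasks.

## 2 BACKGROUND

**Multi-Objective Optimization.** A problem consists of smooth ($C^\infty$) task losses $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$. In meta-learning, $f_\tau(x)$ is the loss of task $\tau$ after adaptation from $x$. With $\Delta_m$ the probability simplex, let

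$$r(x)=\min_{u\in\Delta_m}\Big\|\sum_\tau u_\tau\nabla f_\tau(x)\Big\|.$$

The point $x$ is $\epsilon$-Pareto stationary if $r(x)\le\epsilon$. Every Pareto-optimal point has $r(x)=0$.

**Mini-Batch Rules.** At iteration $t$, draw $\tau_1,\dots,\tau_k$ independently and uniformly. Put $\ell_i=f_{\tau_i}(x_t)$, $g_i=\nabla f_{\tau_i}(x_t)$ and $\Gamma_{ij}=\langle g_i,g_j\rangle$. The update is

$$x_{t+1}=x_t-\beta_tA(\ell,g),\qquad A(\ell,g)=\sum_{i=1}^k\gamma_i(\ell,\Gamma)\,g_i.\tag{1}$$

Learning rates are deterministic and positive, with $\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$. We write $\mathbb E_t$ for expectation given the past.

**Definition 2.1.** *(Rule) A rule is a Borel map $\gamma(\ell,\Gamma)\in[0,\infty)^k$ that is continuous wherever $\Gamma\succ0$ and satisfies $\|A\|\le C\sum_i\|g_i\|$ for some $C$. It is normalized if its weights sum to one and, for $\Gamma\succ0$, permuting the batch permutes the weights.*

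A rule keeps no state between iterations and applies for all $m$ and $d$. For example, MGDA takes $\gamma\in\arg\min_{u\in\Delta_k}u^\top\Gamma u$.

**Definition 2.2.** *(Convergence) A rule is convergent if, for every problem, initial point and learning-rate sequence, almost every bounded run satisfies $\liminf_t r(x_t)=0$.*

This requirement is weak, and our counterexamples violate it robustly. Throughout, "with high probability" (w.h.p.) means with probability tending to one as $\sum\beta_t^2\to0$, with the problem fixed.

**Definition 2.3.** *(Failure) A rule fails on a problem if there are $\epsilon>0$ and a nonempty open set of initial points from which the following holds w.h.p. The run is bounded, and for all large $t$ we have $r(x_t)\ge\epsilon$ and some point improves on $x_t$ by at least $\epsilon$ in every task.*

Suppose that $\gamma=\gamma(\ell)$ is normalized and depends only on the losses. For $L\in\mathbb R^m$, define the mean weights $w^m(L)\in\Delta_m$ by

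$$w^m_\tau(L)=\mathbb E\sum_i\gamma_i(L_{\tau_1},\dots,L_{\tau_k})\,\mathbf 1[\tau_i=\tau].$$

Then $\mathbb E_tA=\sum_\tau w^m_\tau(f(x_t))\nabla f_\tau(x_t)$, where $f=(f_1,\dots,f_m)$.

**Definition 2.4.** *(Scalarization rule) A normalized rule is a scalarization rule if $A=\sum_i\gamma_i(\ell)g_i$ for smooth weights depending only on the losses, and for every $m$ there are smooth functions $\Phi_m$ and $c_m>0$ on $\mathbb R^m$ with $w^m=c_m\nabla\Phi_m$.*

Such a rule is SGD on the single objective $\Phi_m\circ f$, up to a positive factor in the learning rate. Examples are the batch average and the softmax of the batch losses. For the latter, $\Phi_m(L)=\mathbb E\log\sum_i e^{L_{\tau_i}}$.

## 3 NONLINEAR REST LAWS

With full batches, gradient balancing is sound. Hu et al. (2026) prove convergence for every convex combination that conflicts with no gradient. The closest negative results concern other questions. Zhou et al. (2022) show that MGDA, PCGrad and CAGrad can fail when the gradient of each objective is noisy, whereas our gradients are exact. Boudou et al. (2026) show that only positively affine aggregation always preserves monotonicity of the gradient operator. A non-monotone field can still converge to the Pareto set, so we need a different obstruction.

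We study the expected direction as a function of the distribution of a sampled task. Fix loss levels $\ell^1,\dots,\ell^n$. A *law* $\mu$ is a probability density on $\{1,\dots,n\}\times\mathbb R^d$ with finite first moment. A sample $(J,G)$ represents a task with label $J$, loss $\ell^J$ and gradient $G$. The law is *smooth* if every label has positive probability and each conditional density is a finite mixture of shifted standard Gaussians and compactly supported smooth densities.

For a batch of $k$ independent samples from $\mu$, define

$$V(\mu)=\mathbb EA,\qquad \psi_j(g)=\sum_{i=1}^k\mathbb E[A\mid J_i=j,\ G_i=g].$$

The map $V$ is the diagonal of a bounded $k$-linear map on $L^1((1+\|g\|)dg)$. Its derivative at $\mu$ is integration against $\psi$, the classical influence function up to an additive constant.

Let $T_b\mu$ be $\mu$ with all gradients shifted by $b$. For smooth $\mu$, the map $b\mapsto T_b\mu$ is continuously differentiable in this space. Let $D$ be the Jacobian of $b\mapsto V(T_b\mu)$ at zero. Call $D$ *positive* if $\langle v,Dv\rangle>0$ for all $v\ne0$.

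**Definition 3.1.** *(Rest law) A rest law is a smooth law with $V(\mu)=0$ and positive $D$. It is nonlinear if some $\psi_j$ is not almost everywhere equal to an affine function.*

One nonlinear rest law is enough to defeat a rule. All proofs are in Appendix A.

**Proposition 3.2.** *If a rule has a nonlinear rest law in dimension $d\ge\max(3,2k)$, it fails on a problem in $\mathbb R^{d+2}$ whose tasks are strongly convex and have Lipschitz gradients.*

The construction uses three ideas. In a direction of very high curvature, a convex task can have almost any prescribed derivative as a function of the other coordinates. A nonlinear rule passes these derivatives on to the other coordinates, which lets us build an oscillator. Finally, all tasks share a penalty that asks an extra variable to follow the oscillator. That variable always lags, and removing the lag would improve every task.

Next we show that a rule without nonlinear rest laws is very restricted.

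**Lemma 3.3.** *Suppose that a rule has no nonlinear rest law for given $d$ and loss levels, and let $\mu$ be a rest law. Then $V(\nu)=0$ for every smooth law $\nu$ with the same label probabilities and conditional means as $\mu$.*

**Proposition 3.4.** *Suppose that a normalized rule has no nonlinear rest law in dimension $k^2+k+1$, for any loss levels. Then for each $\ell$, the weights $\gamma(\ell,\Gamma)$ are the same for all $\Gamma\succ0$.*

## 4 CONVERGENCE ANALYSIS

The following Theorem is our main result.

**Theorem 4.1.** *Let $\gamma$ be a normalized rule.*

*(a) If $\gamma(\ell,\Gamma)\ne\gamma(\ell,\Gamma')$ for some $\ell$ and some $\Gamma,\Gamma'\succ0$, the rule fails on a problem in dimension $k^2+k+3$ whose tasks are strongly convex and have Lipschitz gradients.*

*(b) Suppose that $\gamma$ is a smooth function of $\ell$ alone. If it is a scalarization rule, it is convergent. Otherwise it fails on a smooth problem in $\mathbb R^4$.*

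**Corollary 4.1.1.** *A normalized rule whose direction $A$ is continuous, and smooth in $\ell$ for fixed $g$, is convergent if and only if it is a scalarization rule.*

**Corollary 4.1.2.** *For every $k\ge2$, each of mini-batch MGDA, PCGrad, UPGrad and CAGrad (with radius parameter in $(0,1)$) fails on some problem with strongly convex tasks.*

Kurin et al. (2022) and Xin et al. (2022) observed empirically that scalarization is competitive with gradient balancing. Corollary 4.1.1 shows that when objectives are sampled, it is the only convergent choice in this class.

The condition in (b) is a real restriction. Take $k=2$ and weights proportional to the losses whenever these lie in $[1/2,4]$. For $m=3$, direct calculation gives $\langle w^3,\operatorname{curl}w^3\rangle\ne0$ at $L=(1,2,3)$. This is impossible for a field $c\nabla\Phi$, so the rule fails.

Normalization cannot be dropped from (a). For bounded, continuous and positive $h$, the direction $h(\|g_2\|)g_1+h(\|g_1\|)g_2$ only rescales the average gradient in expectation.

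Theorem 4.1 does not say how large the failure is. For MGDA we determine this up to a universal constant.

**Theorem 4.2.** *There is a universal $c>0$ such that mini-batch MGDA satisfies the following for all $k\ge2$ and $G>0$.*

*(a) On every problem, almost every bounded run with $\sup_{t,\tau}\|\nabla f_\tau(x_t)\|\le G$ has $\liminf_t r(x_t)\le G/\sqrt k$.*

*(b) There are strongly convex quadratic tasks and a nonempty open set of initial points from which, w.h.p., the run is bounded, $\sup_{t,\tau}\|\nabla f_\tau(x_t)\|\le G$, and $\liminf_t r(x_t)\ge cG/\sqrt k$.*

Part (a) adapts the descent inequality that Chen (2026) uses for noisy gradients. The new content is (b), which shows that neither strong convexity nor vanishing learning rates can improve the order.

## 5 CONCLUSION

We characterized the regular stateless rules with convex weights that converge when objectives are sampled. Such a rule can favor poorly performing tasks through a scalarization of the losses, but it cannot react to gradient conflicts. For MGDA, the cost of reacting to them is a stationarity error of order $G/\sqrt k$.

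These are worst-case results, and the constructed tasks may be ill-conditioned. They do not apply to methods that keep state across batches, such as the reweighting network of Yu et al. (2023) or the task-weight vector of Xiao et al. (2023). They give a theoretical reason for using such state.

## A PROOFS

### A.1 LEMMAS ON STOCHASTIC RECURSIONS

Here all processes are adapted, $T\le\infty$ is a stopping time, and $h_t$ is a fixed positive multiple of $\beta_t$. A *noise* is a sequence $n_t$ with $\mathbb E_tn_t=0$ that is bounded by a constant for $t<T$. By Kolmogorov's inequality, for every $\iota>0$, w.h.p. all sums $\sum_{s<t}h_sn_s$ with $t\le T$ have norm at most $\iota$. Note also that $\sup_th_t\to0$ as $\sum\beta_t^2\to0$. Lemmas A.1 and A.3 are standard stochastic-approximation estimates.

**Lemma A.1.** *Let $a,\delta>0$ and $\|v_1\|\le\delta/a$. Suppose that for $t<T$,*

$$v_{t+1}=v_t+h_t(-M_tv_t+e_t+n_t),$$

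*where $\langle v,M_tv\rangle\ge a\|v\|^2$ for all $v$, $\|M_t\|\le C$, $\|e_t\|\le\delta$, and $n_t$ is a noise. Then w.h.p. $\|v_t\|\le5\delta/a$ for all $t\le T$.*

*Proof.* Take $\iota=\delta/C\le\delta/a$ and put $\bar v_t=v_t-\sum_{s<t}h_sn_s$. If $h_t\le a/C^2$, then $\|I-h_tM_t\|\le1-ah_t/2$. Hence

$$\|\bar v_{t+1}\|\le(1-ah_t/2)\|\bar v_t\|+2\delta h_t,$$

and $\|\bar v_t\|\le4\delta/a$ by induction. $\square$

For $q\in\mathbb R^2$, let $q^\perp=(q_2,-q_1)$. Call a smooth field $X$ near the unit circle *circular* if two conditions hold:

- $X(q)=q^\perp$ on the circle.
- There is a smooth $R$, vanishing on the circle with nonzero gradient there, such that $\langle X,\nabla R\rangle=-a(q)R$ nearby for a continuous $a>0$.

One example is

$$X_0(q)=\big(q_2,\ -q_1+(1-\|q\|^2)q_2\big),$$

with $R=(\|q\|^2-1)e^{q_1q_2}$ and $a=\|q\|^2+(\|q\|^2-1)q_1q_2$.

**Lemma A.2.** *For each circular $X$, there are a compact neighborhood $K$ of the circle and $\delta_0>0$ with the following property. Let $q_t$ start close enough to the circle, and let $\|\zeta_1\|\le2$. Suppose that for $t<T$ we have $q_t\in K$ and*

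$$q_{t+1}=q_t+h_t(X(q_t)+e_t+n_t),\qquad\zeta_{t+1}=\zeta_t+h_t\kappa_t(q_t-\zeta_t),$$

*where $\|e_t\|\le\delta_0$, $n_t$ is a noise, $0\le\kappa_t\le\kappa^*$ and $\mathbb E_t\kappa_t\ge10$. Then w.h.p. $q_t\in K$ and $\|\zeta_t\|\le2$ for all $t\le T$, and if $T=\infty$,*

$$\liminf_t\|q_t-\zeta_t\|\ge\frac1{2\kappa^*}.$$

*Proof.* Within a thin annulus, let $K=\{|R|\le\rho_0\}$. Take $\rho_0$ so small that on $K$ we have $a\ge a_0>0$, $\|X(q)-q^\perp\|\le0.01$ and $|\|q\|-1|\le0.01$.

By Taylor's theorem, $R(q_t)$ satisfies the recursion of Lemma A.1 with $M_t=a(q_t)$ and error at most $\delta_0\sup_K\|\nabla R\|+O(h_t)$. For small $\delta_0\le0.01$, this gives $q_t\in K$ for $t\le T$. Once $h_t\kappa^*\le1$, each $\zeta_{t+1}$ is a convex combination of $\zeta_t$ and $q_t$, so $\|\zeta_t\|\le2$.

Now let $T=\infty$ and $\bar\kappa_t=\mathbb E_t\kappa_t$. Subtract from $q_t$ and $\zeta_t$ the accumulated noises $n_t$ and $(\kappa_t-\bar\kappa_t)(q_t-\zeta_t)$, which changes each by at most $\iota$. Interpolate the results linearly on the time scale $\sum h_t$ to obtain $\bar q(s)$ and $\bar\zeta(s)$. Put $v=\bar q-\bar\zeta$. For small $\iota$ and $\sup h_t$, we have $|\|\bar q\|-1|\le0.02$, $\|\bar q'\|\le1.05$, and

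$$v'=-\bar\kappa v+\bar q^\perp+\tilde e,\qquad\|\tilde e\|\le0.03.$$

Fix $s$ and let $\mathcal K(u)=\exp(-\int_u^s\bar\kappa)$. Then

$$v(s)=\mathcal K(0)v(0)+\int_0^s\mathcal K(u)\big(\bar q(u)^\perp+\tilde e(u)\big)\,du.$$

The component of $\bar q(u)^\perp+\tilde e(u)$ in the direction of $\bar q(s)^\perp$ is at least $0.95-1.05(s-u)$. Since $\mathcal K'\ge10\mathcal K$, integration by parts gives $\int_0^s(s-u)\mathcal K\le0.1\int_0^s\mathcal K$. Therefore

$$\|v(s)\|\ge0.84\,\frac{1-e^{-\kappa^*s}}{\kappa^*}-e^{-10s}\|v(0)\|.$$

Taking $\iota\le0.1/\kappa^*$ finishes the proof. $\square$

In each application, $T$ is the first exit from a region to which these lemmas confine the state, so $T=\infty$ w.h.p. Moreover, all tasks will depend on a variable $z=\varepsilon\zeta\in\mathbb R^2$ only through a common term

$$\tfrac\kappa2\|z-\varepsilon q\|^2.\tag{2}$$

All tasks then have the same $z$-gradient, so $r\ge\kappa\varepsilon\|q-\zeta\|$. Resetting $z$ to $\varepsilon q$ lowers every loss by $\kappa\varepsilon^2\|q-\zeta\|^2/2$. The conclusion of Lemma A.2 thus gives failure in the sense of Definition 2.3.

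**Lemma A.3.** *For every rule, problem and smooth $\Psi$, the partial sums of $\sum_t\beta_t\langle\nabla\Psi(x_t),\mathbb E_tA\rangle$ are bounded on almost every bounded run.*

*Proof.* Until the run leaves a given ball,

$$\Psi(x_t)-\Psi(x_{t+1})=\beta_t\langle\nabla\Psi(x_t),\mathbb E_tA\rangle+\beta_tn_t+O(\beta_t^2)$$

for a noise $n_t$. The stopped martingale $\sum\beta_tn_t$ converges almost surely. Sum over $t$, and then take a countable union of balls. $\square$

### A.2 PROOF OF PROPOSITION 3.2

*Proof.* Let $\mu$ be the rest law, with $\psi_j$ not affine and $\langle v,Dv\rangle\ge a\|v\|^2$.

**Step 1: the target field.** Let $\varphi(g)=\mathbb E\psi_j(g+Z)$ with $Z$ standard Gaussian. Since $\psi_j$ has linear growth, $\varphi$ is smooth. It is not affine, because Gaussian convolution is injective on such functions and fixes affine ones.

A smooth map on $\mathbb R^d$, $d\ge2$, whose Jacobian is everywhere a multiple of $I$ is affine. Indeed, its $i$th component depends only on the $i$th variable, and the derivatives of these components agree. Applying this to $D^{-1}\varphi$, we find a point $g_0$ and a unit vector $e$ such that $\omega=\partial_e\varphi(g_0)$ is not a multiple of $De$.

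Choose a subspace $S\ni e$ of codimension two with $D^{-1}\omega\notin S$, and let $Y=S^\perp$. Positivity of $D$ gives $\mathbb R^d=Y\oplus DS$. Let $\Pi$ project onto $Y$ along $DS$. Then $v=\Pi\omega\ne0$, and $\Pi D$ is invertible on $Y$.

As $H$ ranges over positive definite maps of $Y$, the vector $Hv$ ranges over an open half-plane. Fix $H$ such that $B=-\Pi DH$ maps $v$ outside its span. Choose a linear functional $Q_1$ on $Y$ with $Q_1v=0$ and $Q_1Bv=1$. Put $Q_2=Q_1B$. Then $Q=(Q_1,Q_2)$ is an isomorphism onto $\mathbb R^2$, and

$$Q(By+uv)=(Q_2y,\ Q_2By+u).$$

Hence a smooth scalar function $u(y)$ satisfies $Q(By+u(y)v)=X_0(Qy)$.

Take $K,\delta_0$ from Lemma A.2 for $X_0$, and let

$$\Omega=\{\xi=y+\sigma:\ y\in Y,\ \sigma\in S,\ Qy\in K,\ \|\sigma\|\le1\}.$$

Our target is the field

$$F(\xi)=-Q^{-1}X_0(Qy)+D\sigma=\Pi(DHy-u(y)\omega)+D\sigma,$$

which does not vanish on $\Omega$. Since $\Pi-I$ maps into $DS$, there is a smooth $\tilde u:Y\to S$ with

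$$F(\xi)=D\,p(\xi)-u(y)\omega,\qquad p(\xi)=Hy+\sigma+\tilde u(y).$$

Modify $u$ and $\tilde u$ away from $Q^{-1}K$ so that they have compact support. Fix $\delta>0$ with

$$10\delta/a\le1,\qquad\|Q\|(2\delta+10\delta\|D\|/a)\le\delta_0,\qquad4\delta\le\min_\Omega\|F\|.\tag{3}$$

**Step 2: a random task.** Take an orthonormal basis $e_1,\dots,e_d$ whose first two vectors lie in $Y$ and diagonalize $H$. For small $\alpha,\theta>0$, define a random task by giving its label and its *ideal gradient* at every $\xi$.

- With probability $1-\theta$, draw $(J,G)\sim\mu$ and an independent uniform $i\in\{1,\dots,d\}$. The label is $J$, and the ideal gradient is $G-\theta D^{-1}\varphi(g_0)+\theta\alpha d\,\langle p(\xi),e_i\rangle e_i$.
- With probability $\theta$, the label is $j$ and the ideal gradient is $g_0+Z-\alpha u(y)e$.

Let $\mu_\xi$ be the resulting law at $\xi$. Differentiate $V$ at $\mu$, using $\int\psi\,d\mu=kV(\mu)=0$. Uniformly on $\Omega$,

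$$V(\mu_\xi)=\theta\big[\alpha Dp(\xi)-\varphi(g_0)+\varphi(g_0-\alpha u(y)e)\big]+o(\theta)=\theta\alpha\big[F(\xi)+O(\alpha)\big]+o(\theta).$$

Choose $\alpha$ and then $\theta$ so that, with $\eta=\theta\alpha$, we have $\|V(\mu_\xi)-\eta F(\xi)\|\le\eta\delta$ on $\Omega$.

Every ideal gradient has the form

$$G_\tau(\xi)=b_\tau+\big(c_\tau\langle a_\tau,\xi\rangle+u_\tau(y)\big)a_\tau.$$

Here $c_\tau\ge0$, the unit vector $a_\tau$ lies in $Y$ or in $S$, and $u_\tau$ is smooth and compactly supported, with $u_\tau=0$ if $a_\tau\in Y$. There are finitely many types $(a_\tau,c_\tau,u_\tau)$. Given the type, $b_\tau$ has a density and a finite first moment.

**Step 3: finitely many tasks.** Draw an infinite independent sequence of tasks, and let $L_\tau$ be the loss level of the label of task $\tau$. Fix a realization with the following two almost-sure properties. The empirical distributions converge weakly and in first moment. Also, any $k$ distinct offsets $b_\tau$ are linearly independent modulo the span of their vectors $a_\tau$. The second property uses $d\ge2k$.

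We claim that there are $m\ge k$ and $\rho>0$ as follows. Suppose that, for some $\xi\in\Omega$, each of the first $m$ tasks has loss within $\rho$ of $L_\tau$ and gradient within $\rho$ of $(G_\tau(\xi),0)\in\mathbb R^{d+2}$. Then

$$\|\mathbb EA-(\eta F(\xi),0)\|\le2\eta\delta.\tag{4}$$

Otherwise, for each $m$ there is a violation with $\rho=1/m$ at some $\xi_m$. Along a subsequence, $\xi_m\to\xi$. The perturbed empirical distributions of losses and gradients then converge weakly and in first moment to the distribution given by $\mu_\xi$. A batch from $\mu_\xi$ is almost surely linearly independent, so $A$ is continuous there. Linear growth gives uniform integrability. Hence $\mathbb EA\to(V(\mu_\xi),0)$, which contradicts the violations.

We also need bounds on the total weight $W=\sum_i\gamma_i$. For every $\xi$, the ideal gradients of the distinct tasks in a batch are linearly independent. By compactness, after decreasing $\rho$, the convex hull of every perturbed batch stays a fixed distance from zero. Now $A$ is bounded and is $W$ times a point of this hull, so $W\le W^*$ for a constant $W^*$. On the other hand, (3) and (4) bound $\|\mathbb EA\|$ away from zero. Since the gradients are bounded, $\mathbb EW\ge W_*$ for a constant $W_*>0$.

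**Step 4: strongly convex losses.** Write $x=y+s$ with $s\in S$, and put $\sigma=Ns$ and $\xi=y+\sigma$. Let $M_\tau=c_\tau a_\tau a_\tau^\top+\varepsilon_0I$, which preserves $Y$ and $S$.

Choose a smooth bounded $\chi$ with bounded derivative, such that $\chi(t)=t$ on $[-1,1]$ and $|\chi''|\max_\tau\sup|u_\tau|\le\varepsilon_0/2$. A sufficiently large dilation $t\mapsto R\chi_0(t/R)$ of a compactly supported $\chi_0$ with $\chi_0(t)=t$ on $[-1,1]$ works. Define

$$\hat f_\tau(x)=\langle b_\tau,x\rangle+\tfrac12\langle y,M_\tau y\rangle+\tfrac N2\langle s,M_\tau s\rangle+\tfrac1N\chi(N\langle a_\tau,s\rangle)\,u_\tau(y).$$

For $\xi\in\Omega$, we have $\nabla\hat f_\tau(x)=G_\tau(\xi)+\varepsilon_0\xi+O(1/N)$.

On all of $\mathbb R^d$, the $YY$ block of the Hessian is at least $(\varepsilon_0-O(1/N))I$, the $SS$ block is at least $(N\varepsilon_0/2)I$, and the mixed block is bounded independently of $N$. Choose $\varepsilon_0$ small and then $N$ large. Every $\hat f_\tau$ is then strongly convex with bounded Hessian, and its gradient is within $\rho/2$ of $G_\tau(\xi)$ on $\Omega$.

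Add the term (2), with $q=Qy$ and $\kappa=10\eta/W_*$. This gives strongly convex functions $\tilde f_\tau(x,z)$. For small $\varepsilon$, the gradients change by at most $\rho/2$ when $\xi\in\Omega$ and $\|\zeta\|\le2$.

The final tasks are $f_\tau=L_\tau+\Lambda\tilde f_\tau(\cdot/\Lambda)$. This rescaling preserves gradient values. For small $\Lambda>0$, it puts each loss within $\rho$ of $L_\tau$ throughout the same compact region. Thus Step 3 applies there.

**Step 5: the dynamics.** We keep the coordinates $(x,z)$, in which the learning rates are $\beta_t/\Lambda$, and put $h_t=\eta\beta_t/\Lambda$. Let $T$ be the first exit from

$$\{q\in K,\ \|\sigma\|\le10\delta/a,\ \|\zeta\|\le2\}.$$

Write $P_Y,P_S$ for the orthogonal projections. By (4), for $t<T$,

$$\begin{aligned}
\sigma_{t+1}&=\sigma_t+Nh_t\big(-P_SD\sigma_t-P_Se_t+\text{noise}\big),\\
q_{t+1}&=q_t+h_t\big(X_0(q_t)-QP_Y(D\sigma_t+e_t)+\text{noise}\big),\\
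\zeta_{t+1}&=\zeta_t+h_t(10W_t/W_*)(q_t-\zeta_t),
\end{aligned}$$

where the errors $e_t$ have norm at most $2\delta$. Start with $\sigma$ near zero, $q$ near the circle and $\|\zeta\|<2$. Lemma A.1 applies to $\sigma_t$. By (3), Lemma A.2 applies to $(q_t,\zeta_t)$. Hence w.h.p. $T=\infty$, and the rule fails by the discussion after (2). $\square$

### A.3 PROOFS OF LEMMA 3.3 AND PROPOSITION 3.4

*Proof.* (of Lemma 3.3) Put $h(t,b)=V(T_b((1-t)\mu+t\nu))$. Then $h(0,0)=0$, and $\partial_bh(0,0)=D$ is invertible. The implicit function theorem gives a $C^1$ curve $b(t)$ with $b(0)=0$ and $h(t,b(t))=0$.

For small $t\ge0$, the corresponding law is a rest law, so its influence functions are affine. The derivative $\partial_th(t,b(t))$ is their integral against $T_{b(t)}(\nu-\mu)$. It vanishes because $\mu$ and $\nu$ have equal mass and mean on each label.

Hence $b'(t)=0$, and $h(t,0)=0$ for small $t\ge0$. Since $h(t,0)$ is a polynomial in $t$, we get $V(\nu)=h(1,0)=0$. $\square$

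*Proof.* (of Proposition 3.4) Fix $\ell\in\mathbb R^k$ and $d=k^2+k+1$. Use $k$ labels with levels $\ell^j=\ell_j$ and probabilities $\lambda$ in the interior of $\Delta_k$.

**Step 1: a rest law.** First give every label the standard Gaussian density. Since $A$ commutes with orthogonal maps, $V=0$ and $D=\mathbb E[A(\sum_iG_i)^\top]$ is a multiple of $I$. Each $\langle G_i,\sum_lG_l\rangle$ has mean $d$ and variance $(k+1)d$. As the weights are convex,

$$\operatorname{tr}D\ge\mathbb E\min_i\Big\langle G_i,\sum_lG_l\Big\rangle\ge d-\sqrt{k(k+1)d}>0.$$

Now shift the $k$ Gaussians by small affinely independent vectors. By the implicit function theorem, a further small common shift restores $V=0$, and $D$ remains positive. We obtain a rest law with affinely independent conditional means $b_1,\dots,b_k$. Let $B_\lambda$ be their span.

**Step 2: correcting the means by rare outliers.** Let $\nu$ have label probabilities $\lambda$ and compactly supported smooth conditional densities $\nu_j$, with arbitrary means $g_j$. The density

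$$\nu_j^R=(1-R^{-1})\nu_j+R^{-1}T_{R(b_j-g_j)}\nu_j$$

has mean $b_j$. By Lemma 3.3, $V(\nu^R)=0$.

Split this expectation according to the number of samples from the second component. Batches with none contribute $V(\nu)+O(1/R)$. Batches with at least two have probability $O(R^{-2})$ and directions of size $O(R)$. If only slot $i$ comes from the second component, and its label is $j$, then $A=\gamma_iR(b_j-g_j)+O(1)$. Batches of this kind have total probability at most $k/R$. Letting $R\to\infty$ along a subsequence gives

$$V(\nu)=\sum_jc_j(g_j-b_j)\quad\text{for some }c\in[0,k]^k.\tag{5}$$

**Step 3: identifying the weights.** Take $g_1,\dots,g_k$ linearly independent modulo $B_\lambda$. Almost every tuple qualifies, since $d\ge2k$. Shrink the support of each $\nu_j$ to its mean $g_j$.

Any limit point of $V(\nu)$ has the form (5) and lies in the convex hull of the $g_j$. Comparing the two representations modulo $B_\lambda$ shows that $c\in\Delta_k$ and $\sum_jc_jb_j=0$. By affine independence, this determines $c=c(\lambda)$ independently of $g$. Thus

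$$V(\nu)\longrightarrow\sum_jc_j(\lambda)g_j.\tag{6}$$

For fixed $\nu_1,\dots,\nu_k$, the vector $V(\nu)$ is a homogeneous polynomial of degree $k$ in $\lambda$. By permutation symmetry, its coefficient of $\lambda_1\cdots\lambda_k$ is $k!\,\mathbb EA(\ell,G_1,\dots,G_k)$, where $G_j\sim\nu_j$ independently. As the supports shrink, this tends to $k!\,A(\ell,g)$.

By polynomial interpolation, the same coefficient is a fixed linear combination of the values at finitely many interior points $\lambda$. Almost every $g$ satisfies (6) at all these points. Hence $A(\ell,g)=\sum_j\bar c_jg_j$ for almost every $g$, with $\bar c$ independent of $g$. Linear independence and continuity give $\gamma(\ell,\Gamma)=\bar c$ for all $\Gamma\succ0$. $\square$

### A.4 PROOF OF THEOREM 4.1

Part (b) uses a version of the classical alternative between integrability and descending loops. The idea is due to Carathéodory (1909) and Ville; see Hurwicz & Richter (1979). We include a proof of the version needed here.

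**Lemma A.4.** *Let $w:\mathbb R^m\to\Delta_m$ be smooth. Either $w=c\nabla\Phi$ for smooth $\Phi$ and $c>0$, or there are a smooth $2\pi$-periodic curve $L(\vartheta)$ and $\eta>0$ with $\langle w(L),L'\rangle\equiv-\eta$.*

*Proof.* Write $L=u+s\mathbf1$ with $u\perp\mathbf1$. Then $\langle w,L'\rangle=s'+\langle w,u'\rangle$. Given a piecewise smooth path $u$ and an initial value of $s$, define its *lift* by

$$s'=-\langle w(u+s\mathbf1),u'\rangle.$$

Lifts exist globally because $w$ is bounded.

Suppose that every lift of every closed path is closed. The endpoint of the lift of a path from $0$ to $u$, started at $s_0$, is then a function $\Sigma(u,s_0)$. Using straight paths shows that $\Sigma$ is smooth, $\partial_{s_0}\Sigma>0$ and $|\Sigma-s_0|\le\|u\|$. So the equation $\Sigma(u,\Phi(L))=s$ defines a smooth $\Phi$ on $\mathbb R^m$. Path independence gives $\partial_u\Sigma\,du=-\langle w,du\rangle$. Differentiating the equation therefore yields $w=(\partial_{s_0}\Sigma)\nabla\Phi$.

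Otherwise, some closed path has a lift that is not closed. Reparametrize the path to be smooth and $2\pi$-periodic, and reverse it if necessary so that $s(2\pi)>s(0)$. From the same initial value, solve $s'=-\langle w,u'\rangle-\eta$. The endpoint is continuous in $\eta$ and tends to $-\infty$ as $\eta\to\infty$. For some $\eta>0$ the solution is periodic, which gives the curve. $\square$

*Proof.* (of Theorem 4.1) Part (a) follows from Propositions 3.4 and 3.2.

For a scalarization rule, put $\Psi=\Phi_m\circ f$. Then

$$\langle\nabla\Psi(x_t),\mathbb E_tA\rangle=\frac{\|\mathbb E_tA\|^2}{c_m(f(x_t))}\ge\frac{r(x_t)^2}{c_m(f(x_t))}.$$

By Lemma A.3, $\sum\beta_tr(x_t)^2<\infty$ on almost every bounded run. Hence the rule is convergent.

If the rule is not a scalarization rule, Lemma A.4 gives a curve $L$ for some $w^m$. Let $\vartheta(q)$ be the angle with $\nabla\vartheta=q^\perp/\|q\|^2$. Near the unit circle, set

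$$\hat f_\tau(q)=L_\tau(\vartheta(q))+\tfrac\eta2(\|q\|-1)^2,$$

and extend these functions smoothly with compact support. The field $X=-\eta^{-1}\sum_\tau w^m_\tau(\hat f)\nabla\hat f_\tau$ is circular, with $R=\|q\|-1$ and $a=1$.

Add (2) with $\kappa=10\eta$. For $q\in K$ and $\|\zeta\|\le2$, the losses and $q$-gradients change by $O(\varepsilon^2)$. For small $\varepsilon$, Lemma A.2 applies with $h_t=\eta\beta_t$ and $\kappa_t=10$. Thus the rule fails. $\square$

### A.5 PROOFS OF COROLLARIES 4.1.1 AND 4.1.2

*Proof.* (of Corollary 4.1.1) If the rule is convergent, Theorem 4.1(a) gives $A=\sum_i\gamma_i(\ell)g_i$ on linearly independent batches. These weights are smooth by assumption. The identity extends to all batches by continuity, after embedding them in dimension at least $k$. Theorem 4.1(b) now gives both implications. $\square$

*Proof.* (of Corollary 4.1.2) For diagonal $\Gamma$, the MGDA weights are proportional to $1/\Gamma_{ii}$, so Theorem 4.1(a) applies.

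The other three methods have linear growth and nonnegative weights that are continuous for $\Gamma\succ0$. By Proposition 3.2, it suffices to find nonlinear rest laws. Use one label and $d=2k$. By symmetry, the standard Gaussian law has $V=0$.

**PCGrad** projects each $g_i$ successively onto the half-spaces $\{v:\langle v,g_j\rangle\ge0\}$, $j\ne i$, in batch order, and averages the results. Projection against an independent Gaussian multiplies the conditional mean by $1-1/(2d)$.

Condition on one slot being $g$. Its own term has mean a positive multiple of $g$. Every other term is nonzero and rotation invariant just before its projection against $g$, so its final mean is a positive multiple of $g/\|g\|$. Hence

$$\psi(g)=c_1g+c_2\,g/\|g\|,\qquad c_1\ge0,\ c_2>0.\tag{7}$$

This is not affine, and $D=\mathbb E[\psi(Z)Z^\top]$ is positive.

**UPGrad** averages the projections of the $g_i$ onto the cone $\{v:\langle v,g_j\rangle\ge0\ \forall j\}$. The cone depends on a conditioned slot $g$ only through $g/\|g\|$. Homogeneity and rotation symmetry therefore give the form (7). Its signs hold because each projection has nonnegative inner product with $g$, and a positive one when all pairwise inner products are positive.

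**CAGrad** maximizes $\min_i\langle g_i,v\rangle$ subject to $\|v-\bar g\|\le c\|\bar g\|$, where $\bar g$ is the batch mean. As $\langle A,\bar g\rangle\ge(1-c)\|\bar g\|^2$, the Gaussian law is a rest law.

Consider the mean-zero distribution with mass $1/3$ at $2e$ and $2/3$ at $-e$, for a unit vector $e$. On its batches the maximizer is unique, so $A$ is continuous there. It equals $(1+c)\bar g$ if all gradients agree and $(1-c)\bar g$ otherwise. Therefore

$$\mathbb EA=2c\,3^{-k}(2-2^k)e\ne0.$$

A slight symmetric smoothing gives a smooth mean-zero law with $V\ne0$. By Lemma 3.3, a nonlinear rest law exists. $\square$

### A.6 PROOF OF THEOREM 4.2

*Proof.* (a) Let $\bar f$ be the average loss and $\bar g$ the batch mean. The minimum-norm point satisfies $\langle A,\bar g\rangle\ge\|A\|^2\ge r(x_t)^2$. By Young's inequality,

$$\langle\nabla\bar f(x_t),\mathbb E_tA\rangle\ge\tfrac12\mathbb E_t\|A\|^2-\tfrac12\mathbb E_t\|\bar g-\nabla\bar f(x_t)\|^2\ge\tfrac12\big(r(x_t)^2-G^2/k\big).$$

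The claim follows from Lemma A.3 and $\sum\beta_t=\infty$.

(b) We arrange for the expected direction to compute a neural network. All constants in $O(\cdot)$ below are universal, and in particular independent of $k$.

**Step 1: the tasks.** Take $K,\delta_0$ from Lemma A.2 for $X_0$. Networks with one hidden layer and a continuous nonpolynomial activation are dense in the continuous functions on a compact set (Leshno et al., 1993). So we can fix vectors $b_1,\dots,b_n\in\mathbb R^2$ and affine functions $a_1,\dots,a_n$ such that

$$\Big\|\frac1n\sum_{j=1}^n\frac{b_j}{1+a_j(q)^2}+X_0(q)\Big\|\le\frac{\delta_0}2\quad\text{on }K.$$

Divide a rational fraction $\theta$ of the $m$ tasks equally among these $n$ types. Give the other tasks $b_\tau=0$ and $a_\tau=0$. Let $\{e_\tau,e'_\tau\}$ be an orthonormal basis of $\mathbb R^{2m}$, and put

$$v_\tau(q)=e_\tau+\sqrt{\tfrac k{k-1}}\,a_\tau(q)\,e'_\tau.$$

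For small $\varepsilon>0$, let $\alpha=\varepsilon/\sqrt k$ and $N=1/(\alpha\varepsilon)$. On $\mathbb R^2\times\mathbb R^2\times\mathbb R^{2m}$, define the strongly convex quadratics

$$f_\tau(q,z,s)=\alpha\Big[\langle b_\tau,q\rangle+\frac\varepsilon2\|q\|^2+5\theta\|z-\varepsilon q\|^2\Big]+\frac1{2N}\|Ns-v_\tau(q)\|^2.$$

Write $\sigma=Ns$ and $\zeta=z/\varepsilon$, and consider the region $q\in K$, $\|\zeta\|\le2$, $\|\sigma\|\le\alpha^2$. There,

$$\nabla_qf_\tau=\alpha(b_\tau+O(\varepsilon)),\qquad\nabla_zf_\tau=10\alpha\theta\varepsilon(\zeta-q),\qquad\nabla_sf_\tau=\sigma-v_\tau(q).$$

In particular, all gradients have norm $O(1)$.

**Step 2: the weights.** For a batch of distinct tasks, $\Gamma=\Gamma^0+E$, where $\Gamma^0$ is diagonal with entries

$$d_i=1+\tfrac k{k-1}a_{\tau_i}(q)^2\in[1,O(1)].$$

Every entry of $E$ is $O(\alpha^2)$, so $\|E\|=O(\varepsilon^2)$. Let $\gamma^0\in\Delta_k$ be proportional to $(1/d_i)_i$. Then $\Gamma^0\gamma^0$ is a multiple of $\mathbf1$, and optimality of $\gamma$ gives

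$$\langle\Gamma(\gamma-\gamma^0),\gamma-\gamma^0\rangle\le-\langle E\gamma^0,\gamma-\gamma^0\rangle.$$

For small $\varepsilon$ we have $\Gamma\succeq I/2$. Since $\|\gamma^0\|_2=O(k^{-1/2})$, it follows that $\|\gamma-\gamma^0\|_1=O(\varepsilon^2)$.

A task is repeated in the batch with probability at most $k^2/m$. Defining $\gamma^0$ by the same formula on all batches, the $q$-component of the direction satisfies

$$\mathbb E_tA_q=\alpha\big(\mathbb E_t[k\gamma_1^0b_{\tau_1}]+O(\varepsilon+k^2/m)\big).$$

Now $k\gamma_1^0=k/(1+d_1U)$, where $U=\sum_{i\ge2}1/d_i$. The variable $U$ is independent of $\tau_1$, lies between a positive constant multiple of $k-1$ and $k-1$, and satisfies $\mathbb E_t[k-1-U]\le\theta(k-1)$. On this range, the derivative of $k/(1+d_1U)$ in $U$ is $O(1/k)$. Hence

$$\mathbb E_t[k\gamma_1^0\mid\tau_1]=\frac k{1+(k-1)d_1}+O(\theta)=\frac1{1+a_{\tau_1}(q)^2}+O(\theta).$$

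Since $b_{\tau_1}\ne0$ with probability at most $\theta$, we obtain

$$\Big\|\frac{\mathbb E_tA_q}{\alpha\theta}+X_0(q)\Big\|\le\frac{\delta_0}2+O\Big(\theta+\frac{\varepsilon+k^2/m}\theta\Big).$$

Choose universal constants $\theta$ and then $\varepsilon$ so that this is at most $\delta_0$ for all large $m$.

**Step 3: the dynamics.** The last block evolves by

$$\sigma_{t+1}=\sigma_t+N\beta_t\Big(-\sigma_t+\sum_i\gamma_iv_{\tau_i}(q_t)\Big).$$

Each of the $2m$ coordinates of $\mathbb E_t\sum_i\gamma_iv_{\tau_i}$ is $O(k/m)$. For large $m$, its norm is therefore at most $\alpha^2/5$, and Lemma A.1 applies with $a=1$ and $\delta=\alpha^2/5$. Lemma A.2 applies with $h_t=\alpha\theta\beta_t$ and $\kappa_t=10$.

Start with $\sigma$ near zero, $q$ near the circle and $\|\zeta\|<2$. Then w.h.p. the run never leaves the region, and

$$\liminf_tr(x_t)\ge10\alpha\theta\varepsilon\cdot\frac1{20}=\frac{\theta\varepsilon^2}{2\sqrt k}.$$

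Multiplying all losses by a constant leaves the MGDA weights unchanged. Scaling the gradient bound to $G$ completes the proof. $\square$
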